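# Ordered medians of trees without parametric search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalcsics, Nickel, Puerto and Tamir proved that a single facility ordered median of a tree with $n$ nodes can be computed in $O(n\log^2 n)$ time when the node weights are non-negative and the rank coefficients are non-negative and non-decreasing. We give an elementary proof of this deterministic bound. Merge sort and median selection replace parametric search, and one inequality replaces the perturbation analysis of ties. We also give short proofs of the remaining assertions of their theorem on trees.

*Keywords:* Location theory; Ordered median; Trees; Algorithms; Complexity

## 1. Introduction

The ordered median objective contains the median, center, centdian and $k$-centrum objectives as special cases [19]. Kalcsics et al. [11] studied its complexity in several metric spaces. Their central result, Theorem 6 of [11], concerns trees. In this paper we prove all of that theorem by elementary means. We do not revisit their results on general networks and rectilinear spaces.

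The model is the following. Let $T=(V,E)$ be an undirected tree with nodes $v_1,\dots,v_n$, $n\ge2$, and positive edge lengths. Let $A(T)$ be the set of all points on its edges, with the path metric $d$. We are given real node weights $w_1,\dots,w_n$ and non-negative coefficients $\lambda_1,\dots,\lambda_n$. For $x\in A(T)$ put $d_i(x)=w_i\,d(x,v_i)$, and let $d_{(1)}(x)\le\dots\le d_{(n)}(x)$ be these numbers in sorted order. An *ordered median*, or optimal point, is a minimizer over $A(T)$ of

$$M(x)=\sum_{k=1}^n\lambda_k\,d_{(k)}(x).$$

All our algorithms are deterministic, and arithmetic operations and comparisons have unit cost. Table 1 lists the bounds, which are those of [11].

**Table 1.** The bounds of Theorem 5 and their proofs

| Case | Assumptions | Time | Lemmas used |
|---|---|---|---|
| General | none | $O(n^3\log n)$ | 1 |
| Unweighted | all $w_i=w$ | $O(n^2\log n)$ | 1 |
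| Unweighted concave | all $w_i=w>0$, $\lambda_1\ge\dots\ge\lambda_n$ | $O(n^2)$ | none |
| Convex | all $w_i\ge0$, $\lambda_1\le\dots\le\lambda_n$ | $O(n\log^2n)$ | 2, 3, 4 |

The difficulty lies in the convex case. There, [11] first finds an edge containing an optimum by a centroid search. Ties among the weighted distances are handled by perturbing the edge lengths and comparing directional derivatives through an exchange argument. The edge is then searched with Megiddo's parametric method [16] and Cole's acceleration [5]. This requires a parallel sorting algorithm of logarithmic depth, such as the network of Ajtai et al. [1].

The edge could also be searched by slope selection. The optimal deterministic algorithms for that problem use sorting networks [6], expanders [12] or cuttings [4]. The simple randomized algorithms [8,15] give only expected time bounds.

We keep the centroid search and replace the other two ingredients. Ties disappear once Goldman's majority rule [9] is applied to a lower bound on $M$ (Lemma 4). On the edge, one run of merge sort produces a test point that discards a sixteenth of the remaining candidates (Lemma 3).

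The work closest to Lemma 3 is that of Katz and Sharir [12,13], who group the candidates into complete bipartite graphs and sample these with expanders. We instead represent a group of lines by a single line. The construction of that line (Lemma 2) is not new. It is the dual form of an approximate centerpoint obtained by pairing across a median; see Megiddo [17] for the pairing and Mulzer and Werner [18] for centerpoints. Counting crossings by merge sort is standard in slope selection [8,15], and representing only a constant fraction of the candidates is also used by Wang [20]. We have not seen these ideas combined as in Lemma 3.

Besides sorting and balanced search trees, we use three textbook facts.

* **Selection** [3; 7, Chapter 9]. An element of prescribed rank in a list can be found in linear time. So can a *weighted median* of positively weighted numbers. This is a member $z$ such that the members $\le z$ and the members $\ge z$ each carry at least half of the weight.
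* **Centroids** [9]. In a tree with $q$ nodes one can find, in $O(q)$ time, a node whose removal leaves components with at most $q/2$ nodes each.
* **Rearrangement** [10, Theorem 368]. For a permutation $\sigma$ let $F_\sigma(x)=\sum_k\lambda_k d_{\sigma(k)}(x)$. Then $M=\max_\sigma F_\sigma$ if the $\lambda_k$ are non-decreasing, and $M=\min_\sigma F_\sigma$ if they are non-increasing.

Section 2 develops the tools for a single edge. Section 3 applies them to the tree and ends with the theorem.

## 2. Searching a single edge

Identify an edge of $T$ with a real interval. Since $T$ is a tree, every $d_i$ is affine on this interval, and one traversal of $T$ computes all $n$ functions.

Let $[a,b]$, $a<b$, be a sub-edge. A pair $\{i,j\}$ *crosses in* $(a,b)$ if $d_i-d_j$ has strictly opposite signs at $a$ and $b$. The unique zero of $d_i-d_j$ is then the *crossing point* of the pair. Let $K(a,b)$ be the number of such pairs. Different pairs may have the same crossing point.

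Whenever we work on $[a,b]$, we first renumber the functions by increasing $d_i(a)$, breaking ties by increasing $d_i(b)$. This takes $O(n\log n)$ time and ensures that

$$\text{a pair } i<j \text{ crosses in }(a,b)\iff d_i(b)>d_j(b). \tag{1}$$

If $K(a,b)=0$, this numbering sorts the functions at both ends, and hence throughout $[a,b]$. In that case $M$ is affine on $[a,b]$.

### 2.1. Visiting all crossings

The first lemma is the usual sweep [2]. It is not needed in the convex case.

**Lemma 1.** *A minimizer of $M$ on $[a,b]$ can be found in $O((n+K(a,b))\log n)$ time.*

**Proof.** We maintain a point $x$, initially $a$, and a list of the functions sorted by their values at $x$, initially $d_1,\dots,d_n$. Call two members of the list *inverted* if the earlier one is strictly larger at $b$. Inverted neighbors meet at a unique point of $[x,b)$. We store them in a search tree with that point as key. All other neighbors remain in order on $[x,b]$. The list therefore stays sorted from $x$ up to the smallest key, or up to $b$ if there is no key.

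Move $x$ to the smallest key and swap the corresponding neighbors. The list is still sorted at $x$, and the total number of inverted pairs drops by one. By (1), the process ends after $K(a,b)$ swaps.

Between swaps, $M$ equals the affine function $F_\sigma$ given by the current list. A swap changes two terms of $F_\sigma$ and $O(1)$ keys, so it costs $O(\log n)$ time. We return the best of $a$, $b$ and the points visited. □

### 2.2. Splitting the crossings

We first show that a family of affine functions has one representative that stays away from its top and bottom at every point.

**Lemma 2.** *Given affine functions $g_1,\dots,g_s$ on $\mathbb R$, one can find in $O(s)$ time a convex combination $h$ of them with the following property. For every $x$, at least $s/4$ indices $j$ satisfy $g_j(x)\le h(x)$, and at least $s/4$ satisfy $g_j(x)\ge h(x)$.*

**Proof.** Let $m$ be the slope of rank $\lceil s/2\rceil$. Arrange the functions so that $g_{\lceil s/2\rceil}$ has slope $m$, the earlier ones have slopes $\le m$, and the later ones have slopes $\ge m$. For each $j=1,\dots,s$, the number $m$ lies between the slopes of $g_j$ and $g_{s+1-j}$. So these two functions have a convex combination $h_j$ of slope $m$. Let $h$ be a member of $h_1,\dots,h_s$ with median intercept.

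Fix $x$. The $h_j$ are parallel, so $h_j(x)\le h(x)$ for at least $s/2$ indices $j$. For each of these, $g_j(x)\le h(x)$ or $g_{s+1-j}(x)\le h(x)$. An index occurs in at most two of the $s$ pairs $(j,s+1-j)$, which gives the first claim. The second is symmetric. □

**Lemma 3.** *In $O(n\log n)$ time one can compute $K=K(a,b)$ and, if $K>0$, a point $z\in(a,b)$ such that*

$$K(a,z)\le\tfrac{15}{16}K\qquad\text{and}\qquad K(z,b)\le\tfrac{15}{16}K .$$

**Proof.** Apply merge sort to $d_1,\dots,d_n$, comparing values at $b$. Each merge receives two lists $L$ and $R$, both sorted at $b$, where all indices in $L$ are smaller than all indices in $R$. Every pair of functions is divided between $L$ and $R$ in exactly one merge.

Consider one merge. By (1), a function $f\in L$ crosses exactly those members of $R$ that are strictly smaller than $f$ at $b$. They form a prefix of $R$, say of length $r$, and one linear scan finds $r$ for every $f\in L$. If $r>0$, call these $r$ pairs a *group*. The groups of all merges partition the crossing pairs, so their sizes add up to $K$.

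Apply Lemma 2 to copies of the prefixes of $R$ of lengths $1,2,4,\dots$. The total time is $O(|R|)$, since the lengths form a geometric series.

Now take the group of $f$, of size $r$. Let $s$ be the power of two with $r/2<s\le r$, and let $h$ be the function computed for the prefix of length $s$. Every $g$ in this prefix satisfies

$$f(a)<g(a)\qquad\text{and}\qquad f(b)>g(b).$$

The convex combination $h$ satisfies the same inequalities. Hence $f(c)=h(c)$ at a unique point $c\in(a,b)$, which we call the *center* of the group.

For $g$ in the prefix, $f-g$ is increasing. So $g(c)\le h(c)=f(c)$ implies that $f$ and $g$ cross at a point $\le c$. Likewise, $g(c)\ge h(c)$ implies that they cross at a point $\ge c$. Since $s/4>r/8$, Lemma 2 gives:

> In every group, at least one eighth of the pairs cross at points $\le c$, and at least one eighth cross at points $\ge c$, where $c$ is its center.

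Let $z$ be a weighted median of all the centers, each weighted by the size of its group. The groups with center $\le z$ contain at least $K/2$ pairs. Thus at least $K/16$ pairs cross at points $\le z$, and none of these crosses in $(z,b)$. Every pair that crosses in $(z,b)$ also crosses in $(a,b)$, so $K(z,b)\le\frac{15}{16}K$. The bound on $K(a,z)$ is symmetric.

Each merge, including the computation of its centers, takes $O(|L|+|R|)$ time. There are $O(n\log n)$ centers in all, and their weighted median is found in time linear in their number. □

## 3. Finding the ordered median of a tree

For arbitrary weights, we apply Lemma 1 to each of the $n-1$ edges and keep the best point. An edge has at most $\binom n2$ crossing pairs, so the total time is $O(n^3\log n)$.

### 3.1. The unweighted case: $w_i=w$ for all $i$

We may assume $w\ne0$, since otherwise $M=0$. For $i\ne j$, the difference $d_i-d_j$ is strictly monotone along the path from $v_i$ to $v_j$, and constant on every edge outside that path. Each pair therefore crosses in at most one edge. The numbers of crossing pairs of all edges add up to at most $\binom n2$, so the same algorithm now takes $O(n^2\log n)$ time.

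Suppose further that $w>0$ and $\lambda_1\ge\dots\ge\lambda_n$. On each edge, $M=\min_\sigma F_\sigma$ is a minimum of affine functions and hence concave. So some node is optimal, as observed in [19].

It remains to sort the distances from every node in $O(n^2)$ total time. This is known [14], and can be done as follows. Sort the distances from one node, and then traverse the tree. When we move along an edge of length $l$, the distances to the nodes ahead decrease by $l$ and all others increase by $l$. The new sorted list is thus obtained in $O(n)$ time by splitting the old list in two, shifting both parts and merging them. Evaluating $M$ from a sorted list also takes $O(n)$ time.

### 3.2. The convex case: $w_i\ge0$ for all $i$, and $0\le\lambda_1\le\dots\le\lambda_n$

A *branch* at a point $x\in A(T)$ is a connected component of $A(T)\setminus\{x\}$. The following test applies both at nodes and at interior points of edges.

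**Lemma 4.** *Given $x\in A(T)$, in $O(n\log n)$ time one can either certify that $x$ is optimal, or find a branch at $x$ that contains every point $y$ with $M(y)<M(x)$.*

**Proof.** Let $\sigma$ sort the numbers $d_i(x)$, with ties broken arbitrarily. Then $F_\sigma(x)=M(x)$, and $F_\sigma\le M$ everywhere by rearrangement. Give node $v_{\sigma(k)}$ the mass $\lambda_kw_{\sigma(k)}\ge0$, so that $F_\sigma(y)$ is the sum of the distances from $y$ to the nodes, weighted by their masses. Let $U$ be the total mass and $U_B$ the mass in a branch $B$.

Take $y\in B$ and put $\delta=d(x,y)$. In passing from $x$ to $y$, the distance to each node outside $B$ increases by exactly $\delta$. The distance to each node in $B$ decreases by at most $\delta$. Therefore

$$M(y)\ \ge\ F_\sigma(y)\ \ge\ M(x)+\delta\,(U-2U_B).$$

So $M(y)<M(x)$ forces $U_B>U/2$, and at most one branch has this property. If there is one we return it, and otherwise $x$ is optimal. After the sorting, one traversal computes all the $U_B$. □

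The algorithm maintains a closed connected set $S\subseteq A(T)$ containing an optimal point. Initially $S=A(T)$. To *test* a point $x\in S$, we apply Lemma 4. If $x$ is certified optimal we stop. If a branch $B$ is returned, we replace $S$ by

$$\{x\}\cup(S\cap B).$$

The new set still contains an optimal point. Indeed, either $x$ is optimal, or all optimal points are better than $x$ and lie in $B$.

*Finding an edge.* While $S$ is a subtree with $q\ge3$ nodes, we test a centroid of $S$. The new subtree has $q'\le q/2+1$ nodes, that is, $q'-2\le(q-2)/2$. After $O(\log n)$ tests, $S$ is either a single node, which is then optimal, or an edge.

*Finding the point.* While $S=[a,b]$ has $K(a,b)>0$, we test the point $z$ of Lemma 3. This replaces $S$ by $[a,z]$ or $[z,b]$, and reduces the number of crossing pairs to at most $15/16$ of its previous value. That number is an integer, initially at most $\binom n2$, so it is zero after $O(\log n)$ tests. Then $M$ is affine on $S$, and the better endpoint of $S$ is optimal.

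In total there are $O(\log n)$ tests. Choosing and performing each of them takes $O(n\log n)$ time, so the algorithm runs in $O(n\log^2n)$ time.

Collecting the bounds of this section, we have proved Theorem 6 of [11].

**Theorem 5.** *Let $T$ be an undirected tree with $n$ nodes, positive edge lengths and real node weights $w_i$, and let $\lambda_1,\dots,\lambda_n\ge0$. An ordered median of $T$ can be found deterministically within the following time bounds:*

1. *$O(n^3\log n)$ without further assumptions;*
2. *$O(n^2\log n)$ if all $w_i$ are equal, and $O(n^2)$ if their common value is positive and $\lambda_1\ge\dots\ge\lambda_n$;*
3. *$O(n\log^2n)$ if all $w_i\ge0$ and $\lambda_1\le\dots\le\lambda_n$.*
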